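# Regularized inertial algorithms up to critical inertia: an exact criterion for strong convergence to common fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Maingé's regularized inertial iteration for countably many sequences of demicontractive mappings on a real Hilbert space, combined with weights that may vanish for long stretches. The regularization parameters tend to zero and are not summable. The inertial parameters lie between zero and an explicit critical value, which is allowed. No monotonicity is assumed. Under a demiclosedness condition, we prove strong convergence to the solution of minimal norm when the weights pass a scalar test of fourth order. In infinite dimension, this test is necessary for convergence over the whole class of operators considered. It also identifies exactly which common lower bounds on the weights suffice for all fixed countable families. The test shows that inertia restricts how rarely an operator may be used. For regularization of order $1/n$ and active weights bounded below, gaps of order $n^\beta$ between activations pass the test exactly for $\beta<1/2$ if the inertia stays away from the critical value, and exactly for $\beta<1/4$ if it equals that value.

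*Keywords:* Demicontractive mapping; Common fixed point; Strong convergence; Regularization; Critical inertia; Control sequence

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $P_S$ is the projection onto a closed convex set $S$. Given $k\in[0,1)$, let $\mathcal D_k$ be the class of *$k$-demicontractive* maps, that is, maps $T:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(T)\ne\emptyset$ and
$$\langle x-Tx,x-q\rangle\ge\tfrac{1-k}{2}|x-Tx|^2\qquad(x\in\mathcal H,\ q\in\mathrm{Fix}(T)).\tag{1.1}$$
This class contains the quasi-nonexpansive maps and the $k$-strict pseudocontractions that have a fixed point. We call $T$ *demiclosed* if $\xi_j\rightharpoonup\xi$ and $\xi_j-T\xi_j\to0$ imply $T\xi=\xi$.

Maingé [12] combined Halpern's regularization [10] with the inertia of Alvarez and Attouch [1]. We consider his scheme for an at most countable index set $I$, under the following conditions on sets $S_i\subset\mathcal H$ and maps $T_{i,n}$:

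- **(C0)** $S:=\bigcap_{i\in I}S_i$ is nonempty, closed and convex.
- **(C1)** $T_{i,n}\in\mathcal D_k$ for all $i,n$.
- **(C2)** $S\subset\mathrm{Fix}(T_{i,n})$ for all $i,n$.
- **(C3)** For each $i$, if $n_j\uparrow\infty$, $\xi_j\rightharpoonup\xi$ and $\xi_j-T_{i,n_j}\xi_j\to0$, then $\xi\in S_i$.

The iteration is
$$v_n=(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-w)v_n+w\sum_{i\in I}w_{i,n}T_{i,n}v_n.\tag{1.2}$$
A *trajectory* is a sequence that satisfies (1.2) from some rank on.

The main theorem of [12] (Theorem 3.4) treats a single index. It gives $x_n\to P_S(0)$ when $0<w<(1-k)/2$, $(\alpha_n)$ decreases to zero with divergent sum, and $(\theta_n)$ is non-decreasing with supremum below $1/3$. Its application to infinite families needs each weight to be eventually bounded away from zero. Related results fall into three groups.

1. Without regularization, Maulén, Fierro and Peypouquet [13] prove weak convergence for non-decreasing inertia. For constant parameters, their condition says that the inertia is strictly below the number $\theta$ in (1.3). Cortild and Peypouquet [8] extend this result and test its sharpness numerically on rotations.
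2. Many strongly convergent inertial methods, such as [16], require $\theta_n|x_n-x_{n-1}|=o(\alpha_n)$. This makes the inertial term negligible against the regularization.
3. Without inertia, strong convergence is known under conditions of type (C3) [2,5], for cyclic controls [4], for controls with bounded gaps under regularity assumptions [6,9], and for string averaging of infinite families [7]. Controls with growing gaps appear in the relaxation methods of [17].

Our aim is to decide which weights make (1.2) converge, and how the answer depends on the inertia. For $0<w<1-k$, put $\lambda=w/(1-k)$ and $\rho=1/\lambda-1$. The *critical inertia* is the unique $\theta\in(0,1)$ with
$$\rho(1-\theta)^2=\theta(1+\theta).\tag{1.3}$$
It equals $1/3$ for $w=(1-k)/2$ and is larger for smaller $w$. Our standing assumptions are:

- **(H1)** $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
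- **(H2)** $0<w<1-k$ and $0\le\theta_n\le\theta$. We write $\kappa_n=\theta-\theta_n$.
- **(H3)** $w_{i,n}\ge0$ and $\sum_iw_{i,n}=1$ for every $n$.

For a sequence $(c_n)$, write $c(J)=\sum_{n\in J}c_n$, $\Delta c_n=c_n-c_{n-1}$ and $\Delta^2c_n=c_{n+1}-2c_n+c_{n-1}$. A *window* is a finite interval $W\subset\mathbb N$ with $\alpha(W)\le1$. Let $\mathcal L$ be the set of nonnegative sequences with $\sup_Wc(W)<\infty$, the supremum being over windows. A set $B\subset\mathbb N$ is *thin* if $\alpha(B\cap W)\to0$ as $\min W\to\infty$ along windows.

**Definition 1.1.** A sequence $(\pi_n)\subset[0,1]$ is *admissible* if, whenever $(f_n)\subset[0,1]$ satisfies
$$(\Delta^2f_n)^2+\kappa_n(\Delta f_n)^2+\pi_nf_n^2\in\mathcal L,\tag{1.4}$$
the set $\{n:f_n>\varepsilon\}$ is thin for every $\varepsilon>0$.

This compactness condition involves only the scalar parameters. It is modelled on Molchanov's criterion for discrete spectrum [14]. We prove the following under (H1)–(H3).

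- If every $(w_{i,n})_n$ is admissible, then all trajectories converge strongly to $P_S(0)$ for all data satisfying (C0)–(C3). In infinite dimension the converse holds (Theorem 3.3).
- In infinite dimension, bounds $w_{i,n}\ge c_i\pi_n$ guarantee convergence for all fixed demiclosed families exactly when $(\pi_n)$ is admissible (Theorem 4.1).
- For power-law parameters, admissibility reduces to two explicit inequalities (Theorem 4.3).

Positive constant sequences are admissible. Thus Maingé's theorem is a special case, and it remains true without either monotonicity assumption and on the whole closed range (H2). No larger constant inertia works for this class of operators (Remark 3.4).

## 2. Preliminaries

The letter $C$ denotes constants independent of $n$ that may change from line to line. We use the following elementary facts freely.

- An interval $J$ splits greedily into at most $1+2\alpha(J)$ windows. Hence $c(J)\le C(1+\alpha(J))$ for $c\in\mathcal L$. Likewise, if $B$ is thin, then $\alpha(B\cap J)\to0$ when $\min J\to\infty$ and $\alpha(J)$ stays bounded.
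- The class $\mathcal L$ contains $(\alpha_n)$ and all summable nonnegative sequences. It is stable under sums, shifts, domination and changes of finitely many terms.
- If $c\in\mathcal L$, then $\{n:c_n>\varepsilon\}$ has boundedly many points in each window, so it is thin. Finite unions of thin sets are thin.

Following Attouch and Cabot [3], we use the multipliers $t_n=1+\sum_{j\ge n}\theta_n\cdots\theta_j$. Set
$$s_n=t_n-1=\theta_nt_{n+1},\qquad\mu_n=\frac1{1-\theta}-t_n\ge0,\qquad\rho_0=\rho(1-\theta)=\frac{\theta(1+\theta)}{1-\theta}.$$
Then $\mu_n=\theta\mu_{n+1}+\kappa_nt_{n+1}\ge\kappa_n$. For any sequence $x=(x_n)$ in $\mathcal H$, put
$$d_n=\Delta x_n,\qquad a_n=\Delta^2x_n,\qquad b_n=d_{n+1}-\theta_nd_n,\qquad Q_n[x]=\rho|b_n|^2-\theta_n(1+\theta_n)|d_n|^2.$$

**Lemma 2.1.** *There is $\gamma>0$ such that, for every sequence $x$,*
$$t_{n+1}Q_n[x]=\rho_0\big(t_{n+1}|d_{n+1}|^2-t_n|d_n|^2\big)+R_n[x],\qquad R_n[x]\ge2\gamma\big(|a_n|^2+\kappa_n|d_n|^2\big).\tag{2.1}$$
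*If $x$ is bounded and $|a_n|^2+\kappa_n|d_n|^2\in\mathcal L$, then $R_n[x]\in\mathcal L$.*

*Proof.* As in [13], expansion gives
$$|b_n|^2=(1-\theta_n)\big(|d_{n+1}|^2-\theta_n|d_n|^2\big)+\theta_n|a_n|^2.$$
We also have $\rho=(\rho_0+\rho\kappa_n)/(1-\theta_n)$ and $\rho_0-s_n(1+\theta_n)=(1+\theta)\mu_n+s_n\kappa_n$. These give the identity in (2.1), with
$$R_n[x]=\big((1+\theta)\mu_n+s_n\kappa_n\big)|d_n|^2+\frac{t_{n+1}}{1-\theta_n}\big(\rho_0\theta_n|a_n|^2+\rho\kappa_n|b_n|^2\big).$$
Thus $R_n[x]\ge\kappa_n(|d_n|^2+\rho|b_n|^2)+\rho_0\theta_n|a_n|^2$. The lower bound follows from $|a_n|^2\le2|b_n|^2+2|d_n|^2$ and $\kappa_n+\theta_n=\theta$.

For the last claim, since $|b_n|\le|a_n|+|d_n|$, it suffices to show that $\mu_n|d_n|^2\in\mathcal L$. Let $\theta'=(1+\theta)/2$. The recursion for $\mu_n$ and the bound $|d_n|\le|d_{n+1}|+|a_n|$ give
$$\mu_n|d_n|^2\le\theta'\mu_{n+1}|d_{n+1}|^2+C\big(|a_n|^2+\kappa_n|d_n|^2\big).$$
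Sum this over a window and use $\theta'<1$ and the boundedness of $\mu_n|d_n|^2$. □

The next lemma is a discrete Gagliardo–Nirenberg inequality (cf. [15]).

**Lemma 2.2.** *If $|x_n-q|\le M$ for $l-1\le n\le m$, then*
$$\sum_{n=l}^m|d_n|^4\le32M^4+9M^2\sum_{n=l}^{m-1}|a_n|^2.$$

*Proof.* Denote the two sums by $X$ and $A$, and let $G_n=|d_n|^2d_n$. Summation by parts gives
$$X=\langle G_m,x_m-q\rangle-\langle G_l,x_{l-1}-q\rangle-\sum_{n=l}^{m-1}\langle G_{n+1}-G_n,x_n-q\rangle.$$
Here $|G_n|\le8M^3$ and $|G_{n+1}-G_n|\le\frac32(|d_n|^2+|d_{n+1}|^2)|a_n|$. Hence $X\le16M^4+3M\sqrt{XA}\le16M^4+\frac12X+\frac92M^2A$. □

Given any sequence $x$ and any $q\in\mathcal H$, define $v_n$ by the first formula of (1.2), and set
$$y_n=x_n-q,\qquad z_n=v_n-q,\qquad u_n=x_{n+1}-v_n=b_n+\alpha_nx_n,$$
$$\Gamma_n=|y_{n+1}|^2-|z_n|^2+\rho|u_n|^2=2\langle u_n,z_n\rangle+(1+\rho)|u_n|^2.$$
With $\phi_n=|y_n|^2$, we have $|y_n+\theta_nd_n|^2=\phi_n+\theta_n\Delta\phi_n+\theta_n(1+\theta_n)|d_n|^2$. Therefore
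$$\Gamma_n=\Delta\phi_{n+1}-\theta_n\Delta\phi_n+Q_n[x]+2\alpha_n\langle x_n,y_n\rangle+\alpha_n\Xi_n,\tag{2.2}$$
where $\Xi_n=2\langle x_n,\theta_nd_n+\rho b_n\rangle+(\rho-1)\alpha_n|x_n|^2$.

Suppose now that $x$ is a trajectory, that (C1) holds and that $q$ is fixed by all $T_{i,n}$. By (1.1), the vectors $u_{i,n}=w(T_{i,n}v_n-v_n)$ satisfy $2\langle u_{i,n},z_n\rangle+(1+\rho)|u_{i,n}|^2\le0$. In particular $|u_{i,n}|\le2|z_n|$, so the series in (1.2) converges. Averaging over $i$ gives, for large $n$,
$$\Gamma_n\le-V_n,\qquad V_n:=\sum_iw_{i,n}|u_{i,n}-u_n|^2.\tag{2.3}$$

**Lemma 2.3.** *Let $x$ be any sequence with $\Gamma_n\le0$ for large $n$. Then:*

*(i) $x$ is bounded.*

*(ii) $|a_n|^2+\kappa_n|d_n|^2+|d_n|^4+|\Gamma_n|\in\mathcal L$.*

*(iii) If $\{n:\langle q,q-x_n\rangle>\varepsilon\}$ is thin for every $\varepsilon>0$, then $x_n\to q$ strongly.*

*Proof.* Put $\beta_n=t_{n+1}\alpha_n$ and
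$$E_n=\phi_n+s_n\Delta\phi_n+\rho_0t_n|d_n|^2=|y_n+s_nd_n|^2+t_n(\rho_0-s_n)|d_n|^2.$$
Since $\rho_0-s_n\ge\theta^2/(1-\theta)$, the quantity $E_n$ is comparable to $|y_n|^2+|d_n|^2$. Multiplying (2.2) by $t_{n+1}$ and using (2.1), we obtain
$$t_{n+1}\Gamma_n=E_{n+1}-E_n+R_n[x]+\beta_n\big(2\phi_n+2\langle q,y_n\rangle+\Xi_n\big).$$
For large $n$, Young's inequality gives
$$E_n\le\tfrac32\phi_n+C|d_n|^2,\qquad|\Xi_n|\le\tfrac12\phi_n+C\big(|d_n|^2+|d_n|+|a_n|^2+|a_n|+\alpha_n\big).$$
As $\beta_n\to0$, the terms $C\beta_n(|a_n|^2+|a_n|)$ are eventually at most $\gamma|a_n|^2+C\beta_n\alpha_n$. Hence, for large $n$,
$$E_{n+1}+\gamma\big(|a_n|^2+\kappa_n|d_n|^2\big)+|\Gamma_n|\le(1-\beta_n)E_n+\beta_n\Sigma_n,\tag{2.4}$$
where $\Sigma_n=2\langle q,q-x_n\rangle+C(|d_n|^2+|d_n|+\alpha_n)$.

(i) From (2.4) we get a constant $C_1$ with
$$E_{n+1}-E_n+\gamma|a_n|^2\le\beta_n\big(C_1+C_1|d_n|^2-\tfrac12E_n\big).\tag{2.5}$$
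Assume that $(E_n)$ is unbounded, and take $R$ large. Let $m+1$ be the first index with $E_{m+1}>3R$, and let $l-1$ be the last earlier index with $E_{l-1}\le R$. Then $l\to\infty$ as $R\to\infty$. By (2.5), $E_l\le R+C\beta_{l-1}(1+R)\le2R$, so $l\le m$.

On $[l,m]$ we have $R<E_n\le3R$. If $R\ge4C_1$, the bracket in (2.5) is therefore at most $C_1|d_n|^2-R/4\le C_1^2|d_n|^4/R$. Sum (2.5) over $[l,m]$ and apply Lemma 2.2 with $M^2=CR$. With $A=\sum_{n=l}^m|a_n|^2$, this gives
$$R+\gamma A\le C(R+A)\sup_{n\ge l}\beta_n,$$
where $C$ does not depend on $R$. This is impossible for large $R$.

(ii) By (i), $(E_n)$ and $(\Sigma_n)$ are bounded. Sum (2.4) over a window and then apply Lemma 2.2.

(iii) By (ii) and the hypothesis, $B=\{n:\Sigma_n>\varepsilon\}$ is thin. From (2.4),
$$E_{n+1}-\varepsilon\le(1-\beta_n)(E_n-\varepsilon)+C\alpha_n\mathbf 1_B(n).$$
Fix $L>0$. For large $m$, choose $J=[l,m]$ with $L\le\alpha(J)\le L+1$, so that $l\to\infty$ with $m$. Iterating over $J$ gives $E_{m+1}\le\varepsilon+Ce^{-L}+C\alpha(B\cap J)$. Let $m\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. □

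## 3. Strong convergence results

The first lemma turns a trajectory into scalar sequences satisfying (1.4). The second goes in the opposite direction.

**Lemma 3.1.** *Assume (C0)–(C3) and that every $(w_{i,n})_n$ is admissible. Let $x$ be a trajectory and $q=P_S(0)$. Then $\{n:\langle q,q-x_n\rangle>\varepsilon\}$ is thin for every $\varepsilon>0$.*

*Proof.* By (2.3) and Lemma 2.3, $|x_n|\le M$ for some $M$, and $V_n\in\mathcal L$. We have $|u_n|+|x_n-v_n|\le C(|d_n|+|d_{n+1}|+\alpha_n)$. Since the $u_{i,n}$ are bounded, we also have $w_{i,n}|u_{i,n}|^4\le C(V_n+|u_n|^4)$. Hence, for each $i$,
$$w_{i,n}\big(|x_n-v_n|+|v_n-T_{i,n}v_n|\big)^4\in\mathcal L.\tag{3.1}$$

Let $\mathcal H_0$ be the closed span of the $x_n$, and put $|\xi|_*^2=\sum_l2^{-l}\langle\xi,x_l\rangle^2$. This norm induces the weak topology on bounded subsets of $\mathcal H_0$. The set
$$\mathcal K=\{\xi\in\mathcal H_0:|\xi|\le M,\ \langle q,q-\xi\rangle\ge\varepsilon\}$$
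is weakly compact, and it misses $S$ because $q=P_S(0)$.

Fix $\xi\in\mathcal K$ and choose $i$ with $\xi\notin S_i$. By (C3), there is $\delta>0$ such that, for all large $n$,
$$|x_n-\xi|_*+|x_n-v_n|+|v_n-T_{i,n}v_n|\ge2\delta.\tag{3.2}$$
Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[0,\delta^2/4]$ and to $0$ on $[\delta^2,\infty)$. Set $f_n=\chi(|x_n-\xi|_*^2)$. Taylor's formula gives
$$|\Delta f_n|\le C|d_n|,\qquad|\Delta^2f_n|\le C\big(|a_n|+|d_n|^2+|d_{n+1}|^2\big).$$
By (3.1) and (3.2), $w_{i,n}f_n^2\in\mathcal L$. With Lemma 2.3(ii), this shows that (1.4) holds for $\pi_n=w_{i,n}$. Therefore $\{n:|x_n-\xi|_*<\delta/2\}$ is thin. Finitely many such neighbourhoods cover $\mathcal K$, which proves the lemma. □

The construction below moves slowly through new orthogonal directions, a device known from counterexamples such as Hundal's [11]. Here the radius has to be adjusted so that the energy supplied by the inertia is retained.

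**Lemma 3.2.** *Let $\dim\mathcal H=\infty$ and $|q|=1$, and suppose that $(\pi_n)\subset[0,1]$ is not admissible. Then there are $Z\subset\mathbb N$, $\nu\in(0,1)$ and a bounded sequence $x$ with the following properties.*

*(i) For large $n$, $\Gamma_n+2\nu\pi_n|z_n|^2<0$ if $n\in Z$, and $\Gamma_n+|u_n|^2<0$ if $n\notin Z$.*

*(ii) $z_n/|z_n|\rightharpoonup0$ and $u_n/|z_n|\rightharpoonup0$ as $n\to\infty$ outside $Z$.*

*(iii) $\limsup_n\langle q,q-x_n\rangle>0$.*

*Proof.* We construct $x_n=q+r_n\omega_n$ with $|\omega_n|=1$. We shall fix first a constant $K\ge2$ depending only on $\rho$, then a small $\nu_0\in(0,\frac12]$, and then a starting rank $n_0$.

*Step 1: the directions.* Choose $f$ satisfying (1.4) and $\varepsilon>0$ such that $G=\{n:f_n>3\varepsilon\}$ is not thin. Lemma 2.2 gives $(\Delta f_n)^4\in\mathcal L$. Let $F_n=\chi(f_n)$, where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $[0,2\varepsilon]$ and equals $1$ on $[3\varepsilon,\infty)$. Put
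$$Z=\{n:F_{n-1}+F_n+F_{n+1}>0\}.$$
For $n\in Z$, one of $f_n$, $|\Delta f_n|$, $|\Delta f_{n+1}|$ exceeds $\varepsilon$. Hence $\pi_n\mathbf 1_Z(n)\in\mathcal L$.

Choose unit vectors $e_n\perp q$ with $e_n\rightharpoonup0$ and $\sum|\Delta e_n|^2<\infty$. For instance, join the $j$th and $(j+1)$th vectors of an orthonormal sequence in $q^\perp$ by $2^j$ equal steps along a quarter circle. Define
$$\delta_n=\sup_{m\ge n}\alpha_m^{1/5},\qquad\psi_n=\nu_0(F_n+\delta_n),\qquad p_n=\sin\psi_n\ge\psi_n/2,\qquad\omega_n=(\cos\psi_n)e_n-p_nq.$$
The sequence $\iota_n=|\Delta\delta_n|+|\Delta e_n|$ is square summable, and
$$|\Delta\omega_n|\le\nu_0|\Delta F_n|+\iota_n,\qquad|\Delta^2\omega_n|\le C\big(|\Delta^2f_n|+|\Delta f_n|^2+|\Delta f_{n+1}|^2+\iota_n+\iota_{n+1}\big).$$
By Lemma 2.1, $R_n[\omega]\in\mathcal L$. With $\eta_n=|\Delta\omega_n|+|\Delta\omega_{n+1}|$, we also have
$$g_n:=2^{-n}+\alpha_{n-1}+\alpha_n+\eta_n^4+\nu_0\pi_n\mathbf 1_Z(n)+\eta_n^2\mathbf 1_{\mathbb N\setminus Z}(n)\in\mathcal L.$$
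Moreover $|Q_n[\omega]|\le C\eta_n^2$, and the upper limits of $\eta_n$ and $g_n$ tend to $0$ with $\nu_0$.

*Step 2: the radii.* Put $\theta'=(1+\theta)/2$ and $\bar\sigma=(1-\theta')/K\le\frac14$. Choose $\nu_0$ and $n_0$ so that
$$\tfrac12|Q_n[\omega]|+Kg_n\le(1-\theta')\bar\sigma\qquad(n\ge n_0).$$
In particular $K^2g_n\le1$. Starting from $\sigma_{n_0}=0$ and $r_{n_0}=1$, define
$$\sigma_{n+1}=\theta_n\sigma_n+\tfrac12Q_n[\omega]+K(g_n+\sigma_n^2),\qquad r_{n+1}=(r_n+\alpha_np_n)e^{-\sigma_{n+1}}.\tag{3.3}$$
By induction,
$$|\sigma_{n+1}|\le\theta'|\sigma_n|+\tfrac12|Q_n[\omega]|+Kg_n\le\bar\sigma.$$
Convexity of the square then gives
$$\sigma_{n+1}^2\le\theta'\sigma_n^2+Cg_n,\tag{3.4}$$
with $C$ depending only on $\rho$. Hence $\sigma_n^2\in\mathcal L$.

Multiplying the first equation of (3.3) by $t_{n+1}$ yields
$$\sigma_{n+1}+s_{n+1}\sigma_{n+1}-s_n\sigma_n=\tfrac12t_{n+1}Q_n[\omega]+Kt_{n+1}(g_n+\sigma_n^2).$$
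By (2.1), the right side is the difference of consecutive terms of a bounded sequence plus an element of $\mathcal L$. So there is $\Lambda$ with $\sum_{n\in J}\sigma_{n+1}\le\Lambda$ for all intervals $J\subset[n_0,\infty)$ with $\alpha(J)\le2$. If $J=[l,m-1]$ is such an interval, (3.3) gives
$$r_m\ge e^{-\Lambda}\sum_{n\in J}\alpha_np_n\ge\tfrac12\nu_0e^{-\Lambda}\sum_{n\in J}\alpha_n(F_n+\delta_n).\tag{3.5}$$
Taking $\alpha(J)\ge1$, we get $r_m\ge\frac12\nu_0e^{-\Lambda}\alpha_m^{1/5}$. Therefore
$$\alpha_n/r_n\le\alpha_n^{3/4}\quad\text{for large }n.\tag{3.6}$$

Set $x_n=q+r_n\omega_n$ for $n\ge n_0$, with arbitrary earlier terms. There are arbitrarily distant windows $W$ on which $\alpha(G\cap W)$ exceeds a fixed positive number. At $m=\max(G\cap W)$, (3.5) bounds $r_m$ from below, and $p_m\ge\nu_0/2$. Since $\langle q,q-x_m\rangle=r_mp_m$, this proves (iii).

*Step 3: the inequalities.* In this step $n$ is large and all constants depend only on $\rho$. Let $\tau_n=\log(r_n/r_{n-1})$ and $\hat\tau_n=|\tau_n|+|\tau_{n+1}|$. We have $\tau_{n+1}=\log(1+\alpha_np_n/r_n)-\sigma_{n+1}$. Thus (3.3), (3.4) and (3.6) give
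$$|\tau_n|\le\tfrac12,\qquad\hat\tau_n^2\le C(g_n+\sigma_n^2),$$
$$\tau_{n+1}-\theta_n\tau_n\le\alpha_np_n/r_n-\tfrac12Q_n[\omega]-K(g_n+\sigma_n^2).\tag{3.7}$$
Next,
$$\frac{d_n}{r_n}=e^{-\tau_n}\Delta\omega_n+(1-e^{-\tau_n})\omega_n,\qquad\frac{d_{n+1}}{r_n}=e^{\tau_{n+1}}\Delta\omega_{n+1}+(e^{\tau_{n+1}}-1)\omega_n.$$
Since the $\omega_j$ are unit vectors, $|\langle\Delta\omega_j,\omega_n\rangle|=\frac12|\Delta\omega_j|^2$ for $j=n,n+1$. Also $\alpha_n|x_n|/r_n\le2\alpha_n^{3/4}$ by (3.6). The terms of (2.2) therefore satisfy
$$\begin{aligned}
r_n^{-2}(\Delta\phi_{n+1}-\theta_n\Delta\phi_n)&=2(\tau_{n+1}-\theta_n\tau_n)+O(\hat\tau_n^2),\\
r_n^{-2}Q_n[x]&=Q_n[\omega]+O(\hat\tau_n^2+\hat\tau_n\eta_n^2),\\
2r_n^{-2}\alpha_n\langle x_n,y_n\rangle&=2\alpha_n-2\alpha_np_n/r_n,\\
r_n^{-2}\alpha_n|\Xi_n|&\le C\alpha_n^{3/4}\big(\hat\tau_n+\eta_n+\alpha_n^{3/4}\big)\le C\big(\alpha_n+\hat\tau_n^2+\eta_n^4\big).
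\end{aligned}$$
For $n\notin Z$ we have in addition $r_n^{-2}|u_n|^2\le C(\hat\tau_n^2+\eta_n^2+\alpha_n)\le C(g_n+\sigma_n^2)$. Adding these estimates and using (3.7), we obtain
$$\Gamma_n+\mathbf 1_{\mathbb N\setminus Z}(n)|u_n|^2\le(C_0-2K)(g_n+\sigma_n^2)r_n^2,$$
where $C_0$ depends only on $\rho$. Fix $K\ge2$ with $2K\ge C_0+1$. The right side is then at most $-g_nr_n^2$.

Finally, $z_n/r_n=(1+\theta_n)\omega_n-\theta_ne^{-\tau_n}\omega_{n-1}+o(1)$, so $r_n/4\le|z_n|\le4r_n$. This proves (i) with $\nu=\nu_0/32$, and Lemma 2.3(i) shows that $x$ is bounded. Up to strongly null terms, $z_n/r_n$ and $u_n/r_n$ are combinations of $\omega_{n-1},\omega_n,\omega_{n+1}$ with bounded coefficients. These three vectors tend weakly to $0$ as $n\to\infty$ outside $Z$, which proves (ii). □

We can now state the main result.

**Theorem 3.3.** *Assume (H1)–(H3).*

*(a) Suppose that $(w_{i,n})_n$ is admissible for every $i\in I$. Then, for all sets and maps satisfying (C0)–(C3), every trajectory of (1.2) converges strongly to $P_S(0)$.*

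*(b) Suppose that $\dim\mathcal H=\infty$ and that $(w_{i,n})_n$ is not admissible for some $i$. Then there are sets $S_i$ and affine $k$-strict pseudocontractions $T_{i,n}$ satisfying (C0)–(C3) for which no trajectory converges to $P_S(0)$, even weakly.*

*Proof.* Part (a) follows from (2.3), Lemma 3.1 and Lemma 2.3(iii).

For (b), let $\pi_n=w_{i_0,n}$ be non-admissible, and take $q,Z,\nu,x$ from Lemma 3.2. For large $n$, put
$$h_n=z_n+u_n/\lambda,\qquad A_n\xi=\frac{\langle\xi,z_n\rangle}{|z_n|^2}\,h_n.\tag{3.8}$$
Since $|h_n|^2=|z_n|^2+\Gamma_n/\lambda$ and $\lambda<1$, Lemma 3.2(i) gives $\|A_n\|\le1-\nu\pi_n\mathbf 1_Z(n)$.

For large $n\notin Z$, let $A_{i,n}=A_n$ for all $i$. For large $n\in Z$, let
$$A_{i_0,n}=\frac{1-\nu}{1-\nu\pi_n}A_n,\qquad A_{i,n}=\frac{A_n}{1-\nu\pi_n}\quad(i\ne i_0).$$
For the finitely many remaining $n$, let $A_{i,n}=0$. All these operators have norm at most $1$, and $\sum_iw_{i,n}A_{i,n}=A_n$ for large $n$. Define
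$$T_{i,n}\xi=\xi-\frac1{1-k}(\mathrm{Id}-A_{i,n})(\xi-q),\qquad S_{i_0}=\{q\},\qquad S_i=\mathcal H\quad(i\ne i_0).\tag{3.9}$$
If $\|A\|\le1$, then $\langle\xi-A\xi,\xi\rangle\ge\frac12|\xi-A\xi|^2$. Hence the $T_{i,n}$ are $k$-strict pseudocontractions fixing $q$, and (C0)–(C2) hold with $S=\{q\}$.

To check (C3), suppose that $\xi_j\rightharpoonup\xi$ and $(\mathrm{Id}-A_{i_0,n_j})(\xi_j-q)\to0$. After extraction, either all $n_j$ lie in $Z$ or none does. In the first case $\|A_{i_0,n_j}\|\le1-\nu$, so $\xi_j\to q$. In the second case $A_{i_0,n_j}(\xi_j-q)\rightharpoonup0$ by Lemma 3.2(ii). In both cases $\xi=q$.

For large $n$, the right side of the update in (1.2) equals $v_n+\lambda(h_n-z_n)=x_{n+1}$. Thus $x$ is a trajectory, and by Lemma 3.2(iii) it does not converge weakly to $q$.

Let $x'$ be any other trajectory. Then $x'-x$ is a trajectory for the linear parts of the $T_{i,n}$, which belong to $\mathcal D_k$ and fix $0$. Lemma 2.3(iii), applied with the point $0$ in place of $q$, gives $x_n'-x_n\to0$. Hence $x'$ does not converge weakly to $q$ either. □

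**Remark 3.4.** If $\dim\mathcal H\ge2$, no choice of weights rescues a constant inertia $\theta_n\equiv\vartheta\in(\theta,1)$. As in the numerical tests of [8], identify a plane with $\mathbb C$. Take $q=0$ and $x_n=\zeta^n$, where $|\zeta|=1$ and $\zeta\ne1$ is close to $1$. By (2.2) and (1.3),
$$\Gamma_n\to|\zeta-1|^2\big(\rho|\zeta-\vartheta|^2-\vartheta(1+\vartheta)\big)<0.$$
So the operators (3.8) satisfy $\limsup\|A_n\|<1$. Use $A_{i,n}=A_n$ in (3.9) for large $n$, and take all $S_i=\{0\}$. Then (C0)–(C3) hold, and $x$ is a trajectory with $|x_n|=1$.

## 4. Application to common fixed point problems

The maps in Theorem 3.3(b) vary with $n$. We first show that admissibility is also the exact condition for fixed families, when the weights are prescribed through a common lower bound. The case $\pi_n\equiv1$ contains Theorems 4.2 and 4.3 of [12].

**Theorem 4.1.** *Assume (H1) and (H2), and let $(\pi_n)\subset[0,1]$. Consider (1.2) with $T_{i,n}=T_i$, where the $T_i\in\mathcal D_k$ are demiclosed and $S=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let the weights satisfy (H3) and*
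$$\forall i\quad\exists c_i>0,\ N_i:\qquad w_{i,n}\ge c_i\pi_n\quad(n\ge N_i).\tag{4.1}$$

*(a) If $(\pi_n)$ is admissible, every trajectory converges strongly to $P_S(0)$.*

*(b) If $(\pi_n)$ is not admissible and $\dim\mathcal H=\infty$, there are such a countable family and such weights for which some trajectory does not converge weakly to $P_S(0)$. The maps can be taken of the form $T_i=\mathrm{Id}+\frac2{1-k}(P_{H_i}-\mathrm{Id})$, with closed half-spaces $H_i$.*

*Proof.* (a) The fixed point set of a demicontractive map is closed and convex [12, Remark 4.1]. By (4.1), each $(w_{i,n})_n$ is admissible. Apply Theorem 3.3(a) with $S_i=\mathrm{Fix}(T_i)$.

(b) Maps of the stated form are demiclosed and belong to $\mathcal D_k$. Take $q,Z,\nu,x$ from Lemma 3.2, and let its assertion (i) hold for $n\ge n_1$. Since $x$ is bounded, $v_n\rightharpoonup q$ as $n\to\infty$ outside $Z$.

We construct half-spaces $H_i$, $i\ge2$, each containing $q$ in its interior. Once $H_i$ is defined, we choose $N_i>\max\{i,n_1\}$ so that $v_n\in H_i$ whenever $n\ge N_i$ and $n\notin Z$. Start with
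$$H_{2j}=\{\xi:\langle\xi,q\rangle\ge1-1/j\}\qquad(j\ge1).$$
For $n<n_1$, put $H_{2n+1}=H_2$ and $w_{2,n}=1$.

Fix a small $c>0$, and proceed by induction on $n\ge n_1$. Give the weight $w_{i,n}=c2^{-i}\pi_n$ to each $i$ with $N_i\le n$; these half-spaces are already defined. Their total weight $\bar w_n$ is at most $c\pi_n$. Give the remaining weight $1-\bar w_n$ to the index $2n+1$. The old indices contribute
$$o_n=w\sum_{i:\,N_i\le n}w_{i,n}(T_iv_n-v_n),\qquad|o_n|\le2c\pi_n|z_n|\mathbf 1_Z(n).$$
Set $\tilde u_n=(u_n-o_n)/(1-\bar w_n)$. Using $|u_n|\le2|z_n|$, we get
$$(1-\bar w_n)\big(2\langle\tilde u_n,z_n\rangle+(1+\rho)|\tilde u_n|^2\big)\le\begin{cases}\Gamma_n+Cc\pi_n|z_n|^2,&n\in Z,\\ \Gamma_n+Cc|u_n|^2,&n\notin Z,\end{cases}$$
where $C$ depends only on $\rho$ for $c\le\frac12$. If $c$ is small enough, Lemma 3.2(i) makes the right side negative. This says that $q$ is interior to the half-space
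$$H_{2n+1}=\{\xi:\langle\xi-v_n-\tilde u_n/(2\lambda),\tilde u_n\rangle\ge0\}.$$
Moreover $w(T_{2n+1}v_n-v_n)=\tilde u_n$, so (1.2) holds at step $n$.

Thus $x$ is a trajectory and (4.1) holds. Since $q\in S\subset\{\xi:\langle\xi,q\rangle\ge1\}$, we have $P_S(0)=q$. Lemma 3.2(iii) completes the proof. □

We turn to the verification of admissibility. For integers $n_1<n_2<\cdots$, write $J_j=[n_j,n_{j+1}-1]$ and $L_j=n_{j+1}-n_j$.

**Proposition 4.2.** *Under (H1) and (H2), the sequence $(\pi_n)\subset[0,1]$ is admissible if*
$$\alpha(J_j)=o(\pi_{n_j})\qquad\text{and}\qquad\alpha(J_j)=o\Big(L_j^{-3}+L_j^{-1}\min_{n\in J_j}\kappa_n\Big).$$
*In particular, it is admissible if $\alpha_n=o(\pi_n)$.*

*Proof.* Let $f$ satisfy (1.4). By Lemma 2.2,
$$c_n:=(\Delta f_n)^4+\kappa_n(\Delta f_n)^2+\pi_nf_n^2\in\mathcal L.$$
Suppose that $f$ exceeds $\varepsilon$ somewhere in $J_j$. Then $f_{n_j}>\varepsilon/2$ or $\sum_{n\in J_j}|\Delta f_n|>\varepsilon/2$. In the first case $c(J_j)\ge\varepsilon^2\pi_{n_j}/4$. In the second case, Hölder's inequality gives
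$$c(J_j)\ge(\varepsilon/2)^4L_j^{-3}+(\varepsilon/2)^2L_j^{-1}\min_{J_j}\kappa_n.$$
In both cases $\alpha(J_j)\le\varepsilon_jc(J_j)$, where $\varepsilon_j\to0$.

Since $\alpha(J_j)\to0$, the blocks $J_j$ that meet a distant window fill an interval $J$ with $\alpha(J)\le3$, so that $c(J)\le C$. Summing over the blocks shows that $\{n:f_n>\varepsilon\}$ is thin. For the last claim take $n_j=j$. □

Below, $\asymp$ means that the ratio of the two sides eventually lies between two positive constants.

**Theorem 4.3.** *Assume (H1) and (H2), with $\alpha_n\asymp n^{-s}$ for some $0<s\le1$ and $\theta-\theta_n\asymp n^{-\sigma}$ for some $0\le\sigma\le\infty$. The value $\sigma=\infty$ stands for $\theta_n\equiv\theta$. Let $(\pi_n)\subset[0,1]$ vanish outside $\{n_j\}$, where*
$$n_{j+1}-n_j\asymp n_j^\beta\quad(0\le\beta<1),\qquad\pi_{n_j}\asymp n_j^{-\tau}\quad(\tau\ge0).$$
*Then $(\pi_n)$ is admissible if and only if*
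$$\beta+\tau<s\qquad\text{and}\qquad\beta<\max\Big\{\frac s4,\frac{s-\sigma}2\Big\}.\tag{4.2}$$

*Proof.* We have $n_{j+1}/n_j\to1$ and $\alpha(J_j)\asymp n_j^{\beta-s}$. So (4.2) gives the hypotheses of Proposition 4.2.

If $\beta+\tau\ge s$, then $\pi_{n_j}\le C\alpha(J_j)$, and hence $(\pi_n)\in\mathcal L$. The sequence $f_n\equiv1$ then shows that $(\pi_n)$ is not admissible.

If the second inequality of (4.2) fails, then $\beta>0$ and $L_j\to\infty$. Take a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. Put $f_n=\varphi((n-n_j)/L_j)$ for $n\in J_j$. Then $\pi_nf_n=0$, and
$$(\Delta^2f_n)^2+\kappa_n(\Delta f_n)^2=O\big(n^{-4\beta}+n^{-\sigma-2\beta}\big)=O(\alpha_n).$$
Thus (1.4) holds. The set $\{n:f_n=1\}$ carries a fixed proportion of $\alpha(J_j)$ for every large $j$. It is not thin, because a thin set $B$ satisfies $\alpha(B\cap[1,n])=o(\alpha([1,n]))$. □

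**Remark 4.4.** The loss caused by critical inertia can be seen on a single problem. Take $\dim\mathcal H=\infty$, $k=0$, $w=\frac12$ and $\alpha_n=1/(n+1)$. Let $\pi_n$ be the indicator of a set with gaps of order $n^{1/3}$. Theorems 4.1 and 4.3 then provide fixed half-spaces and weights for the scheme $x_{n+1}=\sum_iw_{i,n}P_{H_i}v_n$ with two properties. For every constant inertia in $[0,\frac13)$, all trajectories converge strongly to $P_S(0)$. For inertia $\frac13$, some trajectory does not converge to $P_S(0)$ even weakly.

**Remark 4.5.** One operator evaluation per step is enough for a countably infinite family. Suppose that the index used at each step is drawn independently from a fixed distribution of full support. By the Borel–Cantelli lemma, the gaps of each index are almost surely $O(\log n)$. Assume (H1), (H2), (C0)–(C3) and $\alpha_n=O(n^{-s})$ for some $s>0$. Then Proposition 4.2 and Theorem 3.3 give almost sure strong convergence to $P_S(0)$, also at critical inertia.

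**Remark 4.6.** The necessity statements concern classes of problems in infinite dimension. We do not claim that admissibility is necessary for fixed finite families or in finite dimension. Nor do we classify non-constant inertial sequences that exceed $\theta$ infinitely often.
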